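\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{assu}{Assumption}
\newtheorem{exam}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\w}{\omega}
\newcommand{\Et}{\mathbb{E}^{\theta}}
\newcommand{\Es}{\mathbb{E}^{\star}}
\newcommand{\PPt}{\mathbf{P}^{\theta}}
\newcommand{\PPs}{\mathbf{P}^{\star}}
\newcommand{\EEs}{\mathbf{E}^{\star}}
\newcommand{\PPm}{\widetilde{\mathbf{P}}}
\newcommand{\ts}{{\theta^{\star}}}
\newcommand{\htet}{\widehat{\theta}_n}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
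\DeclareMathOperator*{\argmax}{Argmax}

\begin{document}

\title{A counting proof of maximum likelihood consistency for a
sub-ballistic random walk in a parametric random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transient random walk in an i.i.d.\ random environment on $\Z$ is
observed until it first hits the site $n$. Falconnet, Gloter and
Loukianova proved that the maximum likelihood estimator (MLE) of the
parameter of the environment is consistent in the sub-ballistic regime.
We give a short and elementary proof of their theorem. A fixed wrong
parameter beats the true one with exponentially small probability, and
outside an event of small probability the criterion is one of only
$\ee^{o(n)}$ functions. A union bound concludes. The proof uses no
branching process, no invariant measure and no law of large numbers.
It also removes the uniform integrability assumption, so that the
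ballistic regime and the Temkin model are covered by the same argument.
\end{abstract}

{\it Key words}: Consistency, Maximum likelihood estimation, Method of
types, Random walk in random environment, Sub-ballistic regime.
{\it MSC 2020}: Primary 62M05, 62F12; secondary 60K37.

\bigskip

Let $(\nu_\theta)_{\theta\in\Theta}$ be a family of probability measures
on $(0,1)$, indexed by a compact subset $\Theta$ of $\R^d$. An
environment is a sequence $\w=(\w_x)_{x\in\Z}$ in $(0,1)$. Under the
\emph{quenched} law $P_\w$, with expectation $E_\w$, the walk
$X=(X_t)_{t\in\Z_+}$ is the Markov chain that starts from $0$ and steps
from $x$ to $x+1$ with probability $\w_x$, and to $x-1$ otherwise. We
write $\Et$ for integration of $\w$ against $\nu_\theta^{\otimes\Z}$,
and $\PPt(\cdot)=\Et[P_\w(\cdot)]$ for the \emph{annealed} law. Set
\[
  \rho_x=\frac{1-\w_x}{\w_x}
  \qquad\mbox{and}\qquad
  T_n=\inf\{t\geq0 : X_t=n\}.
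\]
By a theorem of \cite{Sol}, if $\log\rho_0$ is integrable and
$\Et(\log\rho_0)<0$, then $X_t\to+\infty$, $\PPt$-almost surely. In
particular, $T_n$ is finite for every $n\geq0$. The walk is then called
\emph{ballistic} if $\Et(\rho_0)<1$ and \emph{sub-ballistic} if
$\Et(\rho_0)\geq1$. The statistical problem is to recover $\theta$ from
the path $(X_0,\dots,X_{T_n})$.

\cite{CFLLM} introduced an MLE for this problem and proved its
consistency for ballistic walks. The main theorem of
\citet[Theorem~2.1]{FGL} is its consistency for sub-ballistic walks.
Their proof, the only one we know, starts from the representation of the
left steps of $X$ by a branching process with immigration in a random
environment \citep{KKS}. It uses the positive recurrence of this process
\cite[Theorem~4.5]{CFLLM} and the ergodic theorem for Markov chains to
obtain a limit for the recentred criterion. The convergence is made
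uniform in $\theta$ under an integrability assumption, the limit is
shown to have a well separated maximum, and a general theorem on
M-estimators is applied. Branching processes also underlie the later
work on Markov environments \citep{ALM}, on walks with longer jumps
\citep{WZ} and on nonparametric moment estimators \citep{DL}.

We replace all these steps by a union bound, and never look for a limit
of the criterion. Apart from Solomon's theorem, which is needed to define
the estimator, our tools are the strong Markov property, the inequalities
of Jensen and Markov, and the Weierstrass approximation theorem. We do
not discuss asymptotic normality, which \cite{FGL} obtain under further
assumptions from the proof of \cite{FLM}.

The principle of our proof comes from information theory. It is a form
of the method of types \citep{Csi}. The closest argument is that of
\citet[Theorem~3]{ADOS}, who bound the error probability of an MLE by
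that of any other estimator times the number of possible observations.
\cite{HO} count only the observations in a set of large probability.
These two papers apply the idea to profiles of independent samples. The
idea of reading an i.i.d.\ sample from the first moves of the walk out
of each site is due to \cite{AE}. The formula for the probability of a
path and the geometric law of the left steps are classical and appear in
\cite{CFLLM}; we prove what we need of them. Fractional moments, and the
identification of $\nu_\theta$ through its moments, are also used by
\cite{FGL}. Our contribution is to notice that a single fractional
moment leaves the walk so few types that the union bound succeeds.

Section~\ref{sect:mle} recalls the estimator. Section~\ref{sect:res}
states the consistency theorem and the two propositions behind it,
followed by an almost sure version and three examples. The proofs are in
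Section~\ref{sect:proofs}.

\section{Maximum likelihood estimator in the transient case}
\label{sect:mle}

Let $\ts\in\Theta$ be the true parameter. We abbreviate
$\mathbb{E}^{\ts}$ and $\mathbf{P}^{\ts}$ to $\Es$ and $\PPs$, and write
$\EEs$ for the expectation under $\PPs$.

\begin{assu}\label{assu:rho}
\leavevmode
\begin{itemize}
\item[i)] $\Es|\log\rho_0|<\infty$ and $\Es(\log\rho_0)<0$.
\item[ii)] $\Es(\rho_0^{b})<\infty$ for some $b>0$.
\end{itemize}
\end{assu}

For $0\leq x\leq n$, let $L^n_x$ be the number of steps from $x$ to
$x-1$ made before time $T_n$, so that $L^n_n=0$. For $u,v\in\Z_+$, put
\[
  \phi_\theta(u,v)=\log\int_0^1a^{u+1}(1-a)^v\,\dd\nu_\theta(a)
  \in(-\infty,0).
\]

\begin{defi}
The criterion is the function
\[
  \ell_n(\theta)=\sum_{x=0}^{n-1}\phi_\theta(L^n_{x+1},L^n_x),
\]
and an MLE is any random variable $\htet$ such that
$\htet\in\argmax_{\theta\in\Theta}\ell_n(\theta)$.
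\end{defi}

\cite{FGL} maximize $\ell_n(\theta)-\ell_n(\theta_0)$ for a fixed
$\theta_0\in\Theta$. The maximizers are the same, so this is exactly
their estimator.

Let $\NN$ be the set of arrays $N:\Z_+^2\to\Z_+$ with finitely many
nonzero entries, and write $\pair{N}{f}=\sum_{u,v}N(u,v)f(u,v)$. The
\emph{type} of the observed path is the array $N_n\in\NN$ given by
\[
  N_n(u,v)=\#\big\{0\leq x<n : (L^n_{x+1},L^n_x)=(u,v)\big\}.
\]
It determines the whole criterion, since
\begin{equation}\label{equa:type}
  \ell_n(\theta)=\pair{N_n}{\phi_\theta}
  \qquad\mbox{for all }\theta\in\Theta.
\end{equation}

\section{Consistency results}\label{sect:res}

\subsection{Consistency in probability}

\begin{assu}\label{assu:cons}
\leavevmode
\begin{itemize}
\item[i)] (Continuity). Each of the maps
$\theta\mapsto\phi_\theta(u,v)$, $u,v\in\Z_+$, is
continuous.\footnote{It is equivalent to ask this only for $u,v\geq1$.
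In that case $\theta\mapsto\int f\,\dd\nu_\theta$ is continuous when $f$
is $a^2(1-a)$ times a polynomial. By uniform approximation, the same
holds when $f$ is continuous with compact support in $(0,1)$. It then
holds for all bounded continuous $f$, because every $\nu_\theta$ gives
mass one to $(0,1)$.}
\item[ii)] (Identifiability). If $\theta\neq\ts$, then
$\nu_\theta\neq\nu_{\ts}$.
\end{itemize}
\end{assu}

Since $\Theta$ is compact, point i) ensures that $\ell_n$ has a maximizer.

\begin{theo}[Consistency]\label{theo:cons}
Suppose that Assumptions~\ref{assu:rho} and~\ref{assu:cons} hold. Then
every sequence $(\htet)$ of MLEs converges to $\ts$ in
$\PPs$-probability.
\end{theo}

This contains Theorem~2.1 of \cite{FGL}, whose hypotheses include ours
with $b=1$. They require in addition that every $\theta\in\Theta$ be
transient and sub-ballistic, that $\ts$ be an interior point, and that
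$\sup_{\theta}|\phi_\theta-\phi_{\theta_0}|$ be integrable under the
stationary law of two consecutive generations of the branching process.
Theorem~\ref{theo:cons} also contains the ballistic result of
\citet[Theorem~2.4]{CFLLM}.

The proof rests on two propositions. The first compares $\ts$ with a
single competitor. Define a probability distribution $q_\theta$ on
$\Z_+$, and its Hellinger affinity with $q_\ts$, by
\[
  q_\theta(v)=\ee^{\phi_\theta(0,v)}=\int_0^1a(1-a)^v\,\dd\nu_\theta(a),
  \qquad
  H(\theta)=\sum_{v\geq0}\sqrt{q_\theta(v)\,q_\ts(v)}.
\]

\begin{prop}\label{prop:one}
Under Assumption~\ref{assu:rho}, for every $\theta\in\Theta$ and
$n\geq1$,
\[
  \PPs\big(\ell_n(\theta)\geq\ell_n(\ts)\big)\leq H(\theta)^n.
\]
\end{prop}

By \eqref{equa:type}, it will be enough to consider one competitor for
each type. The second proposition says that few types matter.

\begin{prop}\label{prop:few}
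Under Assumption~\ref{assu:rho}, for every $\eta>0$ there are
deterministic finite sets $\Sn\subset\NN$ such that
\[
  \PPs(N_n\notin\Sn)\leq\eta\quad\mbox{for all }n\geq1,
  \qquad\mbox{and}\qquad
  \#\Sn=\ee^{o(n)}.
\]
\end{prop}

The propositions are proved in Sections~\ref{sect:one}
and~\ref{sect:few}, and the theorem is deduced from them in
Section~\ref{sect:cons}.

\subsection{Almost sure and nonparametric consistency}

The two propositions use no property of the family $(\nu_\theta)$, and
the bound they give is summable in $n$. This yields the following
complement, which plays no part in the proof of Theorem~\ref{theo:cons}.
For any probability measure $\mu$ on $(0,1)$, define $\phi_\mu$,
$\ell_n(\mu)$, $q_\mu$ and $H(\mu)$ by putting $\mu$ in place of
$\nu_\theta$.

\begin{theo}\label{theo:as}
Under Assumption~\ref{assu:rho}, the following holds $\PPs$-almost
surely: every sequence $(\mu_n)$ of probability measures on $(0,1)$ such
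that $\ell_n(\mu_n)\geq\ell_n(\ts)$ for all $n$ converges weakly to
$\nu_\ts$. If Assumption~\ref{assu:cons} holds as well, then
$\htet\to\ts$, $\PPs$-almost surely.
\end{theo}

\subsection{Examples}

The three models of \cite{FGL} now need no individual estimates. In each
of them $\phi_\theta(u,v)$ is plainly continuous in $\theta$, and
$\theta\mapsto\nu_\theta$ is one-to-one. Only Assumption~\ref{assu:rho}
has to be checked.

\begin{exam}
Take $\nu_p=p\delta_{a_1}+(1-p)\delta_{a_2}$, with $a_1\neq a_2$ known
in $(0,1)$ and $\theta=p$ in a compact subset of $[0,1]$. Here $\rho_0$
takes at most two values, so the MLE is consistent whenever
$\Es(\log\rho_0)<0$.
\end{exam}

\begin{exam}
Take for $\nu_\theta$ the Beta law, with $\theta=(\alpha,\beta)$ in a
compact subset of $(0,\infty)^2$. If $\alpha^\star>\beta^\star$, then
Assumption~\ref{assu:rho} holds with any $b\in(0,\alpha^\star)$, and the
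MLE is consistent.
\end{exam}

\begin{exam}[Temkin model]
Take $\nu_a=p\delta_a+(1-p)\delta_{1-a}$, with $p\in(0,1/2)$ known and
$\theta=a$ in a compact subset of $(0,1/2)$. Then $\rho_0$ takes two
values and $\Es(\log\rho_0)=(2p-1)\log\frac{1-a^\star}{a^\star}<0$, so
the MLE is consistent.
\end{exam}

The sub-ballistic Temkin model falls outside the general theorem of
\cite{FGL} because of the integrability assumption. They treat it by a
separate argument, in their Proposition~2.9(a).

\section{Proofs}\label{sect:proofs}

\subsection{Proof of Proposition~\ref{prop:one}}\label{sect:one}

Fix $\theta$ and $n$. Let $\PPm$ be the annealed law of the walk when
the $\w_x$ are independent, with law $\nu_\theta$ for $x\geq0$ and law
$\nu_\ts$ for $x<0$.

Consider a path $\gamma$ that starts from $0$ and stops on first hitting
$n$. For $0\leq x<n$, it crosses the edge $\{x,x+1\}$ once more to the
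right than to the left. Its quenched probability is therefore
\[
  \prod_{x=0}^{n-1}\w_x^{L^n_{x+1}+1}(1-\w_x)^{L^n_x}
\]
times a factor that involves the environment only at negative sites.
Integrating over $\w$ gives
\begin{equation}\label{equa:ratio}
  \PPm(\gamma)=\ee^{\ell_n(\theta)-\ell_n(\ts)}\,\PPs(\gamma),
\end{equation}
where $\ell_n$ is computed along $\gamma$.

For $g=(g_0,\dots,g_{n-1})\in\Z_+^n$, let $A_g$ be the event that
$T_n<\infty$ and that, for each $0\leq x<n$, the walk makes exactly
$g_x$ left steps from $x$ between times $T_x$ and $T_{x+1}$. In this
time interval the walk must step left from $x$ and come back $g_x$
times, and then step right. Each return has probability at most one, so
the strong Markov property gives
$P_\w(A_g)\leq\prod_{x=0}^{n-1}(1-\w_x)^{g_x}\w_x$ for every $\w$. Hence
\begin{equation}\label{equa:first}
  \PPs(A_g)\leq\prod_{x=0}^{n-1}q_\ts(g_x)
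  \qquad\mbox{and}\qquad
  \PPm(A_g)\leq\prod_{x=0}^{n-1}q_\theta(g_x).
\end{equation}

Let $B=\{T_n<\infty,\ \ell_n(\theta)\geq\ell_n(\ts)\}$. By
\eqref{equa:ratio}, each path in $B$ is at least as likely under $\PPm$
as under $\PPs$. With \eqref{equa:first}, this gives
\[
  \PPs(B\cap A_g)\leq\min\big\{\PPs(A_g),\PPm(A_g)\big\}
  \leq\prod_{x=0}^{n-1}\sqrt{q_\theta(g_x)\,q_\ts(g_x)}.
\]
Summing over $g\in\Z_+^n$, we obtain $\PPs(B)\leq H(\theta)^n$. \qed

\subsection{Proof of Proposition~\ref{prop:few}}\label{sect:few}

We first bound a fractional moment of $L^n_x$. As $s\downarrow0$, the
variable $(\rho_0^s-1)/s$ decreases to $\log\rho_0$, and it is
integrable for $s\leq b$. Since $\Es(\log\rho_0)<0$, monotone
convergence provides $s\in(0,1]$ such that $r:=\Es(\rho_0^s)<1$.

Fix $0\leq x<n$ and put $R=\sum_{y=x}^{n-1}\rho_x\cdots\rho_y$. In the
environment $\w$, the walk started from $x$ hits $x-1$ before $n$ with
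probability $R/(1+R)$. This is the gambler's ruin formula: a function
$f$ is harmonic at $y$ when $f(y+1)-f(y)=\rho_y[f(y)-f(y-1)]$, so the
harmonic function with $f(x-1)=0$ and $f(x)=1$ has $f(n)=1+R$. The
strong Markov property gives $P_\w(L^n_x\geq k)\leq(R/(1+R))^k$, and
summing over $k\geq1$ gives $E_\w(L^n_x)\leq R$. As $z\mapsto z^s$ is
concave and subadditive,
\begin{equation}\label{equa:moment}
  \EEs\big[(L^n_x)^s\big]\leq\Es(R^s)
  \leq\sum_{y=x}^{n-1}\Es(\rho_x^s\cdots\rho_y^s)\leq\frac{r}{1-r}.
\end{equation}

Now let $W(u,v)=1+u^s+v^s$ and, for $M>0$, set
\begin{equation}\label{equa:Sn}
  \Sn=\big\{N\in\NN : \pair{N}{W}\leq Mn\big\}.
\end{equation}
By \eqref{equa:moment}, we have $\EEs\pair{N_n}{W}\leq n(1+r)/(1-r)$.
Markov's inequality then shows that, if $M$ is large enough,
$\PPs(N_n\notin\Sn)\leq\eta$ for all $n$.

We count $\Sn$ with a generating function, as one does for integer
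partitions. For every $\lambda>0$,
\[
  \ee^{-\lambda Mn}\,\#\Sn
  \leq\sum_{N\in\NN}\ee^{-\lambda\pair{N}{W}}
  =\prod_{u,v\geq0}\frac{1}{1-\ee^{-\lambda W(u,v)}}.
\]
The product does not depend on $n$. It is finite because $W\geq1$ and
$\sum_{u,v}\ee^{-\lambda W(u,v)}
=\ee^{-\lambda}\big(\sum_u\ee^{-\lambda u^s}\big)^2<\infty$. Thus
$\limsup_n n^{-1}\log\#\Sn\leq\lambda M$, and we let
$\lambda\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{theo:cons}}\label{sect:cons}

Fix $\eps>0$ and consider the compact set
$K=\{\theta\in\Theta:\|\theta-\ts\|\geq\eps\}$, which we may suppose
nonempty. The identity
\begin{equation}\label{equa:hellinger}
  H(\theta)=1-\frac12\sum_{v\geq0}
  \Big(\sqrt{q_\theta(v)}-\sqrt{q_\ts(v)}\Big)^2
\end{equation}
shows that $H$ is a decreasing limit of continuous functions. So $H$ is
upper semicontinuous and attains a maximum $h$ on $K$. If $H(\theta)=1$,
then $q_\theta=q_\ts$. Since
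\begin{equation}\label{equa:moments}
  \int_0^1(1-a)^k\,\dd\nu_\theta(a)=1-\sum_{v<k}q_\theta(v),
  \qquad k\in\Z_+,
\end{equation}
the measures $\nu_\theta$ and $\nu_\ts$ then agree on polynomials. They
are equal by the Weierstrass theorem, so $\theta=\ts$. Therefore $h<1$.

Call an array $N\in\NN$ \emph{misleading} if there is $\theta_N\in K$
with $\pair{N}{\phi_{\theta_N}}\geq\pair{N}{\phi_\ts}$. For a given
misleading $N$, the point $\theta_N$ is not random, so \eqref{equa:type}
and Proposition~\ref{prop:one} give
\begin{equation}\label{equa:misleading}
  \PPs(N_n=N)\leq\PPs\big(\ell_n(\theta_N)\geq\ell_n(\ts)\big)\leq h^n.
\end{equation}
If $\htet\in K$, then $N_n$ is misleading, because
$\ell_n(\htet)\geq\ell_n(\ts)$. For any $\eta>0$, the sets of
Proposition~\ref{prop:few} therefore yield
\[
  \PPs\big(\|\htet-\ts\|\geq\eps\big)\leq\eta+h^n\,\#\Sn
  \xrightarrow[n\to\infty]{}\eta.
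\]
As $\eta$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{theo:as}}

For this complement only, we use Birkhoff's theorem: the averages of a
stationary sequence of integrable variables converge almost surely to a
finite limit.

For $x\geq0$, the variables $L^n_x$ increase with $n$ to the total
number $L_x$ of left steps from $x$. By \eqref{equa:moment}, $L_x^s$ is
integrable. By the strong Markov property and the shift invariance of
the law of $\w$, the process $(X_{T_1+t}-1)_{t\geq0}$ has the same law
as $X$ under $\PPs$. It makes $L_{x+1}$ left steps from each $x\geq0$,
so the sequence $(L_x)_{x\geq0}$ is stationary. Birkhoff's theorem gives
\begin{equation}\label{equa:bounded}
  \sup_{n\geq1}\frac{\pair{N_n}{W}}{n}
  \leq1+\sup_{n\geq1}\frac2n\sum_{x=0}^{n-1}L_x^s<\infty,
  \qquad\mbox{$\PPs$-almost surely.}
\end{equation}

Fix a rational $h\in(0,1)$ and an integer $M\geq1$, and define $\Sn$ by
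\eqref{equa:Sn}. Call $N$ \emph{$h$-misleading} if
$\pair{N}{\phi_\mu}\geq\pair{N}{\phi_\ts}$ for some probability measure
$\mu$ on $(0,1)$ with $H(\mu)\leq h$. The proof of
Proposition~\ref{prop:one} applies to any $\mu$ in place of
$\nu_\theta$. As in \eqref{equa:misleading}, it follows that
\[
  \PPs(N_n\in\Sn\mbox{ and $N_n$ is $h$-misleading})
  \leq h^n\,\#\Sn=h^n\ee^{o(n)}.
\]
This bound is summable. We apply the Borel--Cantelli lemma to each of
the countably many pairs $(h,M)$ and use \eqref{equa:bounded}. Almost
surely, for every rational $h\in(0,1)$, the type $N_n$ is $h$-misleading
for only finitely many $n$.

On this event, every sequence $(\mu_n)$ as in the statement satisfies
$H(\mu_n)\to1$. By \eqref{equa:hellinger}, $q_{\mu_n}(v)\to q_\ts(v)$
for each $v$. By \eqref{equa:moments} and the Weierstrass theorem,
$\mu_n$ converges weakly to $\nu_\ts$. Finally, under
Assumption~\ref{assu:cons}, the choice $\mu_n=\nu_{\htet}$ gives
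$H(\htet)\to1$. We saw in Section~\ref{sect:cons} that $\max_KH<1$ for
every $\eps>0$, so $\htet\to\ts$. \qed

\end{document}
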